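\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}{Notation}

\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Two-machine routing open shop on a tree: a wider efficiently solvable subclass, strong NP-hardness and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the routing open shop problem, mobile machines leave a depot, process jobs placed at the nodes of a network, and return as early as possible. For two machines on a tree, Chernykh and Lgotina gave an instance reduction with four possible outcomes and solved three of them in linear time. They asked whether the problem is strongly NP-hard.

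We replace their three cases by a single, strictly weaker condition under which the standard lower bound is attained in linear time. No weaker condition on the same aggregated job lengths guarantees this bound. We then answer their question: the problem is strongly NP-hard, even on a star with unit edges and two jobs per leaf. In particular, it has no FPTAS unless $P=NP$. Finally, for each fixed $\varepsilon>0$ we find a $(1+\varepsilon)$-approximate schedule for every instance on a tree in linear time, improving the known ratio $6/5$. This scheme works for any fixed number of machines and for networks of any fixed circuit rank.
\end{abstract}

\noindent\textbf{Keywords:} scheduling; routing open shop; standard lower bound; polynomially solvable subclass; strong NP-hardness; approximation scheme

\section{Introduction}

In the open shop problem each of $n$ jobs needs one operation on each of $m$ machines. The operations of a job may be performed in any order, but not simultaneously, and the makespan is to be minimized. Gonzalez and Sahni \cite{GoSa} solved the problem in linear time for $m=2$ and proved it NP-hard for $m\ge3$. It has a polynomial-time approximation scheme for each fixed $m$ \cite{SeWo}, and none if $m$ is part of the input, unless $P=NP$ \cite{SSS}.

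The \emph{routing open shop} of Averbakh, Berman and Chernykh \cite{ABC05,ABC06} places the jobs at the nodes of a network $G$. The machines have to travel to the jobs, starting and finishing at a common depot. The problem is denoted by $ROm||R_{\max}$, or by $ROm|G=X|R_{\max}$ for networks of type $X$. It contains the metric traveling salesman problem. For general networks there is an $O(\log m)$-approximation \cite{Ko15}, and a $13/8$-approximation if $m=2$ \cite{CKS}.

Easy routing does not make the problem easy. The case of two machines and two nodes is NP-hard \cite{ABC06}, although Kononov \cite{Ko12} found a pseudopolynomial algorithm and an FPTAS for it. For two machines on an arbitrary tree, the best approximation ratio we know of is $6/5$, due to Chernykh and Krivonogova \cite{ChKr} (see also \cite{Ch21}). It is measured against the \emph{standard lower bound} $\bar R$. No better ratio can be obtained in that way, since the optimum can equal $\frac65\bar R$ already on two nodes \cite{ABC05}.

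Another line of work looks for \emph{normal} instances, those with optimum $\bar R$ \cite{Ko12,ChPy17,ChPy21}. Our starting point is the paper of Chernykh and Lgotina \cite{ChLg} on $RO2|G=tree|R_{\max}$. They reduce any instance to one of four types and construct, for three of the types, a schedule of makespan $\bar R$ in linear time. The fourth type is left unsolved, and their Problem~2 asks whether $RO2|G=tree|R_{\max}$ is strongly NP-hard.

\medskip

We strengthen their theorem and determine the approximability of the instances that remain. First, we give one inequality which guarantees a schedule of makespan $\bar R$ in linear time for two machines on a tree (Theorem~\ref{th:normal}). It covers their three types and part of the fourth. It involves only the lengths of certain aggregated jobs and the time available for them, and it is the weakest sufficient condition that can be stated in these terms. Second, we prove that the problem is strongly NP-hard even on a star (Theorem~\ref{th:hard}). So Kononov's algorithms have no counterparts on trees unless $P=NP$. Third, we give an approximation scheme for all instances on trees, which runs in linear time for each fixed accuracy (Theorem~\ref{th:ptas}). It also applies to any fixed number of machines and to any network with a fixed number of edges outside a spanning tree, for example a cycle. The dependence of its running time on $1/\varepsilon$ is doubly exponential.

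Section~\ref{sec:prelim} fixes the notation and recalls the theorem of \cite{ChLg}. The three results are proved in Sections~\ref{sec:normal}, \ref{sec:hard} and~\ref{sec:ptas}. Section~\ref{sec:concl} lists open questions.

\section{Preliminary notes}\label{sec:prelim}

An instance consists of a connected graph $G=\langle V,E\rangle$ with travel times $\tau(e)\in\mathbb Z_{\ge0}$, a depot $v_0\in V$, machines $M_1,\dots,M_m$, and jobs $J_1,\dots,J_n$ located at the nodes. Every node other than $v_0$ holds a job, so $|V|\le n+1$. The operation of $J_j$ on $M_i$ takes time $p_{ji}\in\mathbb Z_{\ge0}$ and cannot be interrupted. We write $\dist$ for distances in $G$ and $\tau(G')$ for the total edge weight of a subgraph $G'$.

\begin{definition}
A \emph{timetable} of a machine is an ordering of its operations together with starting times which leave it enough time to travel from the depot to the first job, and from each completed job to the next one. Its \emph{length} is the completion time of the last operation plus the distance back to the depot. A \emph{feasible schedule} consists of one timetable per machine, such that the open processing intervals of the operations of each job are pairwise disjoint. Its \emph{makespan} is the largest length of a timetable.
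\end{definition}

Thus, as in \cite{ChLg}, an operation of zero duration requires a visit but conflicts with no other operation of its job. Rounding all starting times down preserves feasibility, so the optimum is an integer. A feasible schedule of makespan at most $R$ stays such under the \emph{time reversal} $t\mapsto R-t$. In running times, an arithmetic operation or a rounding counts as one step.

\begin{notation}
The \emph{load} of $M_i$ is $\ell_i=\sum_jp_{ji}$, and $\ell_{\max}=\max_i\ell_i$. The \emph{length} of $J_j$ is $d_j=\sum_ip_{ji}$, and $d_{\max}(v)$ is the largest length of a job at $v$ (zero if there is none). The length of a shortest closed walk through all nodes is $T^*$, and the optimal makespan is $R^*$. For $m=2$ we write a job as $(a_j,b_j)=(p_{j1},p_{j2})$.
\end{notation}

The standard lower bound \cite{ABC05} on $R^*$ is
\[
\bar R=\max\Bigl\{\ell_{\max}+T^*,\ \max_{v\in V}\bigl(d_{\max}(v)+2\dist(v_0,v)\bigr)\Bigr\}.
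\]
A feasible schedule is \emph{normal} if its makespan is $\bar R$, and an instance is \emph{normal} if it has such a schedule. Put
\[
L(v)=\bar R-2\dist(v_0,v).
\]
No job at $v$ is longer than $L(v)$.

Let $m=2$ and let $G$ be a tree. The reduction of \cite{ChLg} uses two transformations, each only when it preserves $\bar R$. An \emph{aggregation} merges jobs at one node by adding their processing times. A \emph{contraction} deletes a leaf other than $v_0$ that holds a single job, moves this job along the incident edge $e$, and adds $2\tau(e)$ to both of its operations. The possible outcomes are:
\begin{enumerate}
\item[(a)] the single node $v_0$;
\item[(b)] a chain from $v_0$ to a node $v$ with one job, where contracting the last edge would increase $\bar R$;
\item[(c)] a chain from $v_0$ to a node $v$ with three jobs, any two of which have total length above $L(v)$;
\item[(d)] a chain from $v_0$ to a node $v$ with two jobs of total length above $L(v)$.
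\end{enumerate}

\begin{theorem}[Chernykh and Lgotina {\cite[Theorem 4.3]{ChLg}}]\label{th:old}
If the outcome is (a), (b) or (c), then a normal schedule for the initial instance can be found in linear time.
\end{theorem}

\section{A wider efficiently solvable subclass}\label{sec:normal}

In this section $m=2$ and $G$ is a tree rooted at $v_0$. Let $G_v$ be the subtree formed by $v$ and its descendants. For $u\ne v_0$ let $e_u$ be the edge from $u$ to its parent. The \emph{branch} of $u$ is $G_u$ together with $e_u$.

The \emph{items} of a node $v$ are the jobs at $v$ and the branches of its children. Following \cite{ChLg}, we regard a branch as a job at $v$. Its operation on $M_i$ is a round trip from $v$ which crosses each edge of the branch twice and performs all operations of $M_i$ in the branch. Let $W(v)$ be the total length of the items of $v$. The branch of $u$ then has length $W(u)+4\tau(e_u)$. Since $W(v_0)=\ell_1+\ell_2+2T^*\le2\bar R$, we have
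\begin{equation}\label{eq:W}
W(v)\le W(v_0)-4\dist(v_0,v)\le 2L(v).
\end{equation}

Call a node $u$ with parent $v$ \emph{rigid} if its branch is longer than $L(v)$, that is, if
\begin{equation}\label{eq:rigid}
W(u)>L(u)-2\tau(e_u).
\end{equation}
In this case $W(v)>L(v)$, so $v$ is rigid too unless $v=v_0$. By \eqref{eq:W}, no node has two rigid children. Hence the depot and the rigid nodes form a path starting at $v_0$.

\begin{definition}
The last node $c$ of this path is the \emph{center} of the instance.
\end{definition}

Write $L=L(c)$, $W=W(c)$ and $D=\dist(v_0,c)$. Denote the items of $c$ by $(a_j,b_j)$, $j=1,\dots,k$, and put $d_j=a_j+b_j$. As $c$ has no rigid child, all these lengths are at most $L$.

Jobs outside $G_c$ are called \emph{outer}. Let $a_0$ be their total processing time on $M_1$, plus twice the weight of the edges lying neither in $G_c$ nor on the path from $v_0$ to $c$. Define $b_0$ likewise for $M_2$, and let $d_0=a_0+b_0$. The inequalities $\ell_i+T^*\le\bar R$ become
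\begin{equation}\label{eq:loads}
\sum_{j=0}^ka_j\le L,\qquad \sum_{j=0}^kb_j\le L,\qquad\text{whence}\qquad W-L\le L-d_0.
\end{equation}

\begin{definition}
The \emph{profile} of the instance is the tuple $(L;d_0;d_1,\dots,d_k)$. An item $j\ge1$ of the center is \emph{heavy} if $d_j>L-d_0$.
\end{definition}

Our condition is the following:
\begin{equation}\label{eq:star}
\text{the total length of the heavy items is at most }L.\tag{$*$}
\end{equation}
One bottom-up pass over the tree gives all values $W(v)$. So the center is found and \eqref{eq:star} is tested in $O(n)$ time.

The two schedules in the next proof are those of \cite[Lemma 4.2]{ChLg}, which extends a result of \cite{ChPy17}. What changes is the choice of the three aggregated jobs, which no longer have to be as in outcome~(c).

\begin{lemma}\label{lem:windows}
If \eqref{eq:star} holds, then in $O(n)$ time the items of $c$ can be scheduled as open shop jobs so that $M_1$ works within $[0,L-a_0]$ and $M_2$ works within $[b_0,L]$.
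\end{lemma}

\begin{proof}
Call these intervals the windows. By \eqref{eq:loads}, the work of each machine fits into its window. If $W\le L$, put all the work of $M_1$ at the beginning of its window and all the work of $M_2$ at the end of its window. The machines then never work simultaneously.

Let $W>L$. Form a set $\beta$ by taking all heavy items and adding other items, one by one, as long as the total length stays at most $L$. Let $\alpha$ be the first item that does not fit, and let $\gamma$ be the set of remaining items, possibly empty. Aggregate $\beta$ and $\gamma$ into single jobs. The item $\alpha$ is not heavy, and $d_\gamma=W-d_\beta-d_\alpha<W-L$. So
\begin{equation}\label{eq:three}
d_\beta\le L,\qquad d_\alpha\le L-d_0,\qquad d_\gamma\le L-d_0.
\end{equation}
We use only \eqref{eq:loads} and \eqref{eq:three} from now on. We may exchange $\alpha$ with $\gamma$, and we may exchange the machines while reversing time in $[0,L]$. Thus we can assume that $a_\alpha=\min\{a_\alpha,b_\alpha,a_\gamma,b_\gamma\}$.

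In the sequences below, the jobs to the left of the bar are processed without gaps from the beginning of the window. Those to the right are processed without gaps up to its end.

\textbf{Case 1:} $a_\alpha+d_\beta\le L$. Use
\[
M_1:\ \alpha,\beta\mid\gamma,\qquad M_2:\ \gamma\mid\alpha,\beta.
\]
There is no conflict on $\alpha$, $\beta$ or $\gamma$, because, respectively,
\[
a_\alpha\le b_\gamma\le L-b_\beta-b_\alpha,\qquad a_\alpha+a_\beta\le L-b_\beta,\qquad b_0+b_\gamma\le L-a_0-a_\gamma.
\]

\textbf{Case 2:} $a_\alpha+d_\beta>L$. Then $b_\alpha+d_\gamma<W-L\le L-d_0$. Use
\[
M_1:\ \beta\mid\gamma,\alpha,\qquad M_2:\ \gamma,\alpha\mid\beta.
\]
There is no conflict on $\beta$, as $d_\beta\le L$. Machine $M_2$ completes $\gamma$ before $M_1$ starts it if $b_\gamma+a_\gamma+a_\alpha\le L-d_0$. The same holds for $\alpha$ if $b_\gamma+b_\alpha+a_\alpha\le L-d_0$. By the minimality of $a_\alpha$, both left-hand sides are at most $b_\alpha+d_\gamma$.
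\end{proof}

\begin{theorem}\label{th:normal}
Every instance of $RO2|G=tree|R_{\max}$ satisfying \eqref{eq:star} is normal, and an optimal schedule for it can be found in $O(n)$ time.
\end{theorem}

\begin{proof}
Shift the schedule of Lemma~\ref{lem:windows} by $D$. Machine $M_1$ goes straight to $c$, follows this schedule, and leaves at time $D+L-a_0$. It serves all outer jobs on the way back, making round trips into the side branches, and reaches the depot at time $2D+L=\bar R$. Machine $M_2$ serves the outer jobs on its way to $c$ and arrives at time $D+b_0$. It follows the shifted schedule, leaves at time $D+L$, and goes straight back.

There are no conflicts in $G_c$. If $c=v_0$, there are no outer jobs. Otherwise $M_2$ completes the outer jobs by time $D+b_0-\tau(e_c)$, and $M_1$ starts them no earlier than $D+L-a_0+\tau(e_c)$. The first moment precedes the second, since \eqref{eq:loads} and \eqref{eq:rigid} give $d_0\le2L-W<L+2\tau(e_c)$.
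\end{proof}

\begin{proposition}\label{prop:contains}
The class defined by \eqref{eq:star} strictly contains the class of Theorem~\ref{th:old}. It also contains every instance with at most one heavy item, and every instance having a node $v$ with
\begin{equation}\label{eq:simple}
W(v)>L(v)+M(v),
\end{equation}
where $M(v)$ is the largest length of an item of $v$.
\end{proposition}

\begin{proof}
A single item has length at most $L$, so \eqref{eq:star} holds if at most one item is heavy. If \eqref{eq:simple} holds, then $v$ is rigid or is the depot, and $M(v)<L(v)$ by \eqref{eq:W}. Hence $v=c$, and by \eqref{eq:loads} no item is heavy.

Once $G_u$ has been reduced to a single job, the contraction of $e_u$ preserves $\bar R$ exactly when $u$ is not rigid. So in outcome (a) we have $c=v_0$ and $d_0=0$, and no item is heavy. In the other outcomes the end of the chain is rigid and has no rigid child, so it is the center. In (b) we have $W\le L$. In (c) each of the three jobs is shorter than $W-L\le L-d_0$, so again no item is heavy.

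For strictness, take two nodes, with the job $(4,0)$ at the depot and four jobs $(1,2)$ at the other node. The profile is $(8;4;3,3,3,3)$ and there are no heavy items. The outcome is (d), since $W>L$ and (c) would require $W>\frac32L$.
\end{proof}

For comparison, the corresponding condition in \cite[Theorem 5.3]{ChLg} requires $W(v)>\frac32L(v)+M(v)$ in place of \eqref{eq:simple}. We now show that the profile can give nothing beyond \eqref{eq:star}.

\begin{proposition}\label{prop:sharp}
For every instance violating \eqref{eq:star} there is a two-node instance which has the same profile, up to a common factor, and is not normal.
\end{proposition}

\begin{proof}
Let $h>L$ be the total length of the heavy items. By \eqref{eq:loads}, $d_0<L$. Join $v_0$ to a node $c$ by an edge of weight $L$, and put the job $(d_0,0)$ at $v_0$. At $c$ put a job $\bigl((1-L/h)d_j,\,(L/h)d_j\bigr)$ for each heavy item and a job $(d_j,0)$ for each other item. Then $\ell_1\le\ell_2=L$ and $\bar R=3L$. The center is $c$ and the profile is the given one. Multiplying by $h$ makes the data integral; we argue in the unscaled units.

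In a normal schedule each machine has time for only one trip to $c$. By time reversal we may assume that $M_1$ processes the depot job after its trip, so it stays at $c$ within $[L,2L-d_0]$. Machine $M_2$ has no idle time, so it starts some heavy job $j$ at time $L$. Both operations of this job are positive. Hence $M_1$ cannot complete it before $L+d_j>2L-d_0$, a contradiction.
\end{proof}

\begin{remark}
On general networks a single job of positive length can destroy normality. Take a cycle of eight unit edges, and join the depot to the opposite node by a chord of weight $2$. Put the job $(4,4)$ at that node and zero jobs elsewhere. Then $\bar R=12$.

In a closed walk through all nodes, the four edges of either half of the cycle have multiplicities of equal parity, at most one of which is zero. So a half costs at least $4$, and at least $6$ if its multiplicities are even. If the chord is used exactly once, one half is even. Thus any such walk using the chord has length at least $12$, and its machine needs time at least $16$. If neither machine uses the chord, the makespan is at least $4+8+4=16$. Therefore $R^*\ge\frac43\bar R$. This matches the general two-machine bound $R^*\le\frac43\bar R$ of \cite{CKS}; the largest ratio reported in \cite{Ch21} is $6/5$.
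\end{remark}

\section{Strong NP-hardness on a star}\label{sec:hard}

Instances with one heavy item are easy by Proposition~\ref{prop:contains}. We show that two heavy items suffice for strong NP-hardness.

We reduce from the following problem. Given positive integers $e_1,\dots,e_s$ with sum $kB$, where $k\ge4$ is a power of two, decide whether they can be split into $k$ parts of sum $B$ each. It is strongly NP-complete: take an instance of \textsc{3-Partition} \cite{GJ} and add numbers equal to $B$ until the number of parts is such a power of two.

Fixing a moment of a schedule by means of long jobs is a familiar device in hardness proofs for open shops (cf.\ \cite{GoSa,ABC06}). Here $k-1$ moments have to be fixed, while only the center carries enough work to force the machines to meet. We therefore arrange the meetings in a binary hierarchy. The meeting at the center splits the schedule in two, each half is then too short to avoid another meeting, and so on. The hierarchy has logarithmic depth, which keeps the numbers polynomial.

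Let $2^{\nu(i)}$ be the largest power of two dividing $i$. For $i=1,\dots,k-1$ define
\begin{gather*}
Y=kB+1,\qquad x_i=(k^2+i)Y,\qquad t_i=2\sum_{j<i}x_j+iB,\\
H=2\sum_{j=1}^{k-1}x_j+kB,\qquad w_i=6H\cdot8^{\nu(i)}.
\end{gather*}
Note that $t_i+2x_i<H$ and that all these numbers are $O(k^7B)$. For a set $P$ of indices write $x(P)=\sum_{j\in P}x_j$ and $w(P)=\sum_{j\in P}w_j$. The set $N_i=\{j:0<|j-i|<2^{\nu(i)}\}$ consists of $2^h$ indices with $\nu(j)=\nu(i)-h$ for each $h=1,\dots,\nu(i)$. Hence
\begin{equation}\label{eq:third}
w(N_i)=w_i\sum_{h=1}^{\nu(i)}4^{-h}<w_i/3.
\end{equation}

The network is a star with unit edges joining the depot $v_0$ to leaves $v_1,\dots,v_{k-1}$. The depot holds the \emph{partition jobs} $(e_1,0),\dots,(e_s,0)$ and a \emph{balancing job} $(0,H)$. The leaf $v_i$ holds two jobs
\[
\alpha_i=(w_i-1,\ w_i-1-x_i-t_i),\qquad \beta_i=(w_i-1+x_i,\ w_i-1+t_i).
\]
Each of these four operations lasts at least $w_i-H$. A round trip serving $v_i$ takes time $2w_i+x_i$ for $M_1$ and $2w_i-x_i$ for $M_2$. Therefore
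\[
\ell_1+T^*=\ell_2+T^*=\sum_{i=1}^{k-1}(2w_i+x_i)+kB.
\]
This value exceeds $2w_i+H$ for every $i$, since there are at least two leaves. On the other hand, $d_{\max}(v_i)+2<2w_i+H$ and $d_{\max}(v_0)=H$. So the value equals $\bar R$. Consequently, in a normal schedule each machine is never idle and visits each leaf exactly once.

\begin{notation}
Fix a normal schedule and a leaf $v_i$.
\begin{itemize}
\item $P_i$ and $Q_i$ are the sets of indices of the leaves visited before $v_i$ by $M_1$ and by $M_2$, respectively.
\item $f_i$ is the total length of the partition jobs processed by $M_1$ before it visits $v_i$.
\item $\chi_i$ is $1$ if $M_2$ processes the balancing job before it visits $v_i$, and $0$ otherwise.
\end{itemize}
\end{notation}

\begin{lemma}\label{lem:meet}
Suppose that $|w(P_i)-w(Q_i)|<w_i/3$. If $\chi_i=0$, then $P_i=Q_i=\{1,\dots,i-1\}$ and $f_i=iB$. If $\chi_i=1$, then $P_i=Q_i=\{i+1,\dots,k-1\}$.
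\end{lemma}

\begin{proof}
Put $\sigma=x(P_i)+x(Q_i)+f_i$, so that $0\le\sigma\le H-2x_i$. The arrival time of $M_1$ at $v_i$ minus that of $M_2$ is
\begin{equation}\label{eq:theta}
\theta=2\bigl(w(P_i)-w(Q_i)\bigr)+\sigma-\chi_iH.
\end{equation}
Thus $|\theta|<\frac23w_i+H\le w_i-H$, so $|\theta|$ is less than the duration of any operation at $v_i$. The first operations of the two machines at $v_i$ therefore overlap in time, and so belong to different jobs. Neither machine can begin its second operation before the other ends its first one. As there is no idle time, they switch jobs at the same moment. If $M_1$ starts with $\alpha_i$, this means that $\theta=t_i$. If it starts with $\beta_i$, then $\theta=-t_i-2x_i$.

In both cases $|\theta|<H$. So the first term in \eqref{eq:theta} is less than $2H$ in absolute value. Being a multiple of $12H$, it is zero, and $\theta=\sigma-\chi_iH$.

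Let $\chi_i=0$. Then $\theta\ge0$, so $\sigma=t_i$, that is,
\[
Y\Bigl(k^2\bigl(|P_i|+|Q_i|\bigr)+\sum_{j\in P_i}j+\sum_{j\in Q_i}j\Bigr)+f_i
=Y\bigl(k^2\cdot2(i-1)+i(i-1)\bigr)+iB.
\]
Here $f_i$ and $iB$ are less than $Y$. The two sums of indices add up to less than $k^2$, and $i(i-1)<k^2$. Hence $f_i=iB$, and $P_i$ and $Q_i$ together form a multiset of $2(i-1)$ indices with sum $i(i-1)$. Each index occurs in it at most twice. Under this restriction $i(i-1)$ is the least possible sum, attained only by taking each of $1,\dots,i-1$ twice. This proves the first claim.

Let $\chi_i=1$. Then $\theta<0$, so $H-2x_i-\sigma=t_i$. The left-hand side is the analogue of $\sigma$ for the leaves and partition jobs served \emph{after} $v_i$. By the same argument, the leaves visited after $v_i$ by either machine are exactly $v_1,\dots,v_{i-1}$.
\end{proof}

\begin{theorem}\label{th:hard}
Deciding whether an instance of $RO2|G=tree|R_{\max}$ is normal is strongly NP-complete. This holds even for stars with unit edges, two jobs per leaf and exactly two heavy items. Hence, for each $m\ge2$, the problem $ROm|G=tree|R_{\max}$ is strongly NP-hard and has no FPTAS unless $P=NP$.
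\end{theorem}

\begin{proof}
A normal schedule with integer starting times is a certificate, so the problem is in NP. We show that the instance above is normal if and only if the required partition exists.

Given a partition, let both machines visit $v_1,\dots,v_{k-1}$ in this order, without idle time. Machine $M_1$ processes the $i$-th part just before its trip to $v_i$, and the $k$-th part at the end. Machine $M_2$ processes the balancing job at the end. Zero operations are performed at time $0$. Then $M_1$ reaches $v_i$ exactly $t_i$ time units after $M_2$. Let $M_1$ start there with $\alpha_i$ and $M_2$ with $\beta_i$. They switch jobs simultaneously, so the schedule is feasible and normal.

Conversely, take a normal schedule. By time reversal we may assume that $\chi_{k/2}=0$. We prove
\begin{equation}\label{eq:order}
P_i=Q_i=\{1,\dots,i-1\},\qquad f_i=iB
\end{equation}
by downward induction on $\nu(i)$. For $i=k/2$ all other indices lie in $N_i$, so \eqref{eq:order} follows from \eqref{eq:third} and Lemma~\ref{lem:meet}.

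Let $i\ne k/2$ and put $i^\pm=i\pm2^{\nu(i)}$. Each of $i^-$ and $i^+$ is $0$, or $k$, or an index with a larger value of $\nu$, for which \eqref{eq:order} is known. So both machines visit all $v_j$ with $1\le j\le i^-$ before $v_i$, and all $v_j$ with $i^+\le j<k$ after $v_i$. Thus $P_i$ and $Q_i$ differ only within $N_i$, and Lemma~\ref{lem:meet} applies by \eqref{eq:third}. The case $\chi_i=1$ would put $v_i$ and $v_{k/2}$ in decreasing order of indices, contrary to \eqref{eq:order} for $k/2$. Hence $\chi_i=0$, and \eqref{eq:order} holds for $i$. The $k-1$ trips of $M_1$ therefore split the partition jobs into $k$ parts of sum $B$.

It remains to count the heavy items. Put $w=w_{k/2}$. By \eqref{eq:third}, $\bar R<\frac83w+H<3w$, whereas $W(v_{k/2})=4w-4$. So the leaf $v_{k/2}$ is the center. All inequalities in \eqref{eq:loads} are equalities, and each of the two jobs at the center is shorter than $L=\bar R-2$. Hence each of them is longer than $W-L=L-d_0$, and both are heavy.

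For $m>2$, add machines whose operations all have zero duration. Finally, $R^*$ is an integer and $\bar R=O(k^7B)$. An FPTAS run with $\varepsilon=1/(2\bar R)$ would thus solve the partition problem in pseudopolynomial time.
\end{proof}

\section{A linear-time approximation scheme}\label{sec:ptas}

Now let $m\ge2$ be arbitrary and let $G$ have \emph{circuit rank} $r=|E|-|V|+1$. Trees have $r=0$. Find a minimum spanning tree $F$ by deleting a heaviest edge from a cycle $r$ times, and root it at $v_0$. Put $\Lambda=\ell_{\max}+2\tau(F)$. We have $T^*\ge\tau(F)$, and the machines can make their tours one after another, so
\begin{equation}\label{eq:Lambda}
\Lambda/2\le R^*\le m\Lambda.
\end{equation}
We assume that $\Lambda>0$, the other case being trivial.

We shall build the timetables of the machines separately, controlling only the times of a few long jobs. Small shifts of whole timetables then make the conflicts between the other jobs cheap to remove.

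Consider any $m$ timetables, one per machine. Let two operations of the same job have positive durations $p,p'$, and let $\mu,\mu'$ be the midpoints of their processing intervals. Their \emph{conflict} is
\[
\max\bigl\{0,\ (p+p')/2-|\mu-\mu'|\bigr\}.
\]
The timetables form a feasible schedule exactly when all conflicts are zero.

\begin{lemma}\label{lem:repair}
Timetables of length at most $R$ with total conflict $\Phi$ can be turned into a feasible schedule of makespan at most $R+\Phi$ in $O(m^2n)$ time.
\end{lemma}

\begin{proof}
Merge the $m$ sequences of operations into one list with nondecreasing midpoints, keeping the order of each machine. Charge each conflict to the later of its two operations in the list. Delay every operation by the total charge on it and on all its predecessors in the list.

The delays are at most $\Phi$ and do not decrease along the list. So each machine still has a timetable, now of length at most $R+\Phi$. In any pair, the delay of the later operation exceeds that of the earlier one by at least their conflict. Hence all conflicts become zero.
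\end{proof}

Next consider one machine. Let $\mathcal X$ be a set of jobs, and write $p(X)$ for the processing time of $X\subseteq\mathcal X$ on this machine. Let $Z$ be a set of nodes containing $v_0$, such that every node outside $Z$ holds a job of $\mathcal X$.

\begin{definition}
A \emph{leg} is a triple $(u,u',X)$ with $u,u'\in Z$ and $X\subseteq\mathcal X$. Its \emph{cost} is the least time needed to walk in $F$ from $u$ to $u'$ and process $X$ on the way. If $F'$ is the least subtree of $F$ containing $u$, $u'$ and the nodes of $X$, the cost equals
\[
p(X)+2\tau(F')-\dist_F(u,u').
\]
\end{definition}

The following lemma plays the part of an instance reduction. Clustering a tree in a similar manner is a known tool in vehicle routing, see Becker and Paul \cite{BePa}. The rounding of a vertex of an assignment polytope follows Lenstra, Shmoys and Tardos \cite{LST}.

\begin{lemma}\label{lem:groups}
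Given an integer $k\ge1$ and a number $\rho>0$, one can split $\mathcal X$ in $O(n)$ time into groups, whose number is bounded by a polynomial in $k$, $|Z|$ and $\Lambda/\rho$, with the following property. Take any family of at most $k$ legs $(u_i,u_i',X_i)$ whose job sets partition $\mathcal X$. Then the jobs can be redistributed among these legs so that no group is split and the cost of each leg grows by at most $\rho$.
\end{lemma}

\begin{proof}
Put $\gamma=\rho/(4k)$, $\lambda=|Z|+\Lambda/\gamma$ and $\delta=\rho/(8\lambda)$.

\emph{Construction.} The \emph{size} of a job is its processing time. The size of a branch of $F$ is the processing time of its jobs from $\mathcal X$ plus twice its edge weight. Let $S$ be the least subtree containing $Z$ and all nodes whose branches have size above $\gamma$. A node of $S$ with no child in $S$ lies in $Z$ or has such a branch. These branches share no edges or jobs, so $S$ is a union of at most $\lambda$ paths starting at the root.

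A \emph{piece} is a job of $\mathcal X$ located in $S$, or the branch of a node outside $S$ whose parent is in $S$. Each piece is attached to one node of $S$ and contains a job of $\mathcal X$. The sizes of the pieces add up to at most $\Lambda$, and a piece of size above $\gamma$ is a single job.

Cut every edge of $S$ whose ends have different values of $\lfloor\dist_F(v_0,\cdot)/\delta\rfloor$, and call the resulting components \emph{cells}. There are at most $1+\lambda\Lambda/\delta$ cells. Each piece of size above $\gamma$ forms a group by itself. The other pieces attached to a cell are collected into groups greedily, a group being closed once its size exceeds $\gamma$. Every group is then attached to one cell, and is a single job or has size at most $2\gamma$. The number $N$ of groups is at most $\Lambda/\gamma+1+\lambda\Lambda/\delta$.

\emph{Redistribution.} Let $F_i$ be the least subtree containing $u_i$, $u_i'$ and the nodes of $X_i$. Then $S_i=F_i\cap S$ is a subtree containing $u_i$ and $u_i'$. For a group $g$ of size $s_g$, let $y_{ig}$ be the processing time of the jobs of $X_i$ in $g$, plus twice the weight of the edges of $F_i$ in the pieces of $g$. With $y_i=\sum_gy_{ig}$, the cost of leg $i$ is
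\begin{equation}\label{eq:cost}
y_i+2\tau(S_i)-\dist_F(u_i,u_i').
\end{equation}
Every edge outside $S$ leads to a job of $\mathcal X$ and so belongs to some $F_i$. Thus $\sum_iy_{ig}\ge s_g$.

Call leg $i$ \emph{eligible} for $g$ if $X_i$ contains a job of $g$. In that case $S_i$ meets the cell of $g$. Every group has an eligible leg, and $y_{ig}>0$ only for eligible pairs. Hence the system
\[
\sum_i\xi_{ig}=1\quad\text{for all }g,\qquad \sum_gs_g\xi_{ig}\le y_i\quad\text{for all }i,\qquad \xi\ge0,
\]
with one variable per eligible pair, has a solution. Indeed, for each $g$ take $\xi_{ig}$ proportional to $y_{ig}$, or use any eligible leg if all $y_{ig}$ vanish. A vertex of this polytope has at most $N+k$ positive coordinates, so it splits at most $k$ groups. A split group has two eligible legs. It is therefore not a single job, and its size is at most $2\gamma$. Give each group to a leg in which it has a positive share. Leg $i$ receives groups of total size at most $y_i+2k\gamma=y_i+\rho/2$.

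Let $S_i^+$ be the subtree of $S$ induced by the cells that meet $S_i$. All groups given to leg $i$ are attached to $S_i^+$. An edge of $S_i^+$ joining two cells belongs to $S_i$, since $S_i$ is connected and meets both cells. Consider the intersection of $S_i^+$ with one of the paths from the root that cover $S$. If it has edges between cells, then its whole portion from the first such edge to the last one lies in $S_i$. In any case, its edges outside $S_i$ are covered by at most two subpaths, each inside one cell and thus shorter than $\delta$. So $\tau(S_i^+)\le\tau(S_i)+2\lambda\delta$. Comparing with \eqref{eq:cost}, the cost of leg $i$ grows by at most $\rho/2+4\lambda\delta=\rho$.
\end{proof}

Fix $\eta>0$. Call a job \emph{long} if $d_j>\eta$ and \emph{short} otherwise, and let $K$ be the number of long jobs. Let $\mathcal X$ be the set of short jobs. Let $Z$ consist of the depot, the nodes of the long jobs, and the ends of the $r$ edges outside $F$. For each machine construct the groups of Lemma~\ref{lem:groups} with
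\[
k=(K+1)(2r+1),\qquad\rho=\eta/k.
\]

\begin{definition}
An \emph{event} is the processing of a long job, or the crossing of an edge outside $F$ in a given direction. A \emph{plan} of a machine consists of:
\begin{enumerate}
\item a sequence of at most $k-1$ events containing each long job exactly once;
\item an assignment of the groups to the legs leading from the depot to the first event, from each event to the next, and from the last event to the depot (one leg from $v_0$ to $v_0$ if there are no events);
\item a release date for each long job, which is a multiple of $\eta$ in $[0,m\Lambda]$.
\end{enumerate}
\end{definition}

A plan defines a timetable. The machine performs the legs and events in turn, spends on each leg exactly its cost, and waits only for release dates. This timetable is computed in $O(kn)$ time, by one depth-first search per leg.

\begin{lemma}\label{lem:plan}
For every timetable of length $R\le m\Lambda$ there is a plan whose timetable has length at most $R+\eta$ and starts each long job within $\eta$ of its original starting time.
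\end{lemma}

\begin{proof}
The long jobs cut the route of the machine into $K+1$ walks. If a walk uses an edge three or more times, remove two copies of this edge. The multigraph of the walk stays connected and keeps its degree parities. So its edges form a walk with the same ends, through the same nodes, and of no greater length. We may thus assume that each walk uses every edge at most twice. This can reorder the short jobs within a walk, but does not move the long jobs.

The crossings of edges outside $F$ cut each walk into at most $2r+1$ walks in $F$. These give at most $k$ legs whose job sets partition $\mathcal X$, each costing no more than the time spent on it. Redistribute the short jobs by Lemma~\ref{lem:groups}. As release dates take the original starting times, rounded down to multiples of $\eta$.

No long job now starts more than $\eta$ early. By induction along the route, a long job is late by at most $\rho$ times the number of legs preceding it, and the same holds for the return to the depot. This delay is at most $k\rho=\eta$.
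\end{proof}

It remains to choose $\eta$. As in the open shop scheme of Sevastianov and Woeginger \cite{SeWo}, we do so by averaging over several scales. The quantity to be made small is
\[
\Psi(\eta)=\sum_{j=1}^n\min\{\eta,\ d_j^2/\eta\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centerline{\bfseries Procedure \texttt{Approximation}}
\smallskip
\texttt{Input:} an instance of $ROm||R_{\max}$ and $\varepsilon\in(0,1]$.\\
\texttt{Output:} a feasible schedule.
\begin{enumerate}
\item Put $q=\lceil13m^3/\varepsilon\rceil$. Among the values $\eta=2^{-h}\Lambda/q$, $h=0,\dots,q-1$, choose one minimizing $\Psi(\eta)$.
\item For each machine construct the groups and list all plans.
\item For each choice of one plan per machine and of shifts $z_1,\dots,z_m\in\{0,\eta/q,\dots,(q-1)\eta/q\}$, delay the timetable of every $M_i$ by $z_i$ and apply Lemma~\ref{lem:repair}.
\item Return the best schedule found.
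\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{th:ptas}
For $m\ge2$, a network of circuit rank $r$ and $\varepsilon\in(0,1]$, the procedure returns a feasible schedule of makespan at most $(1+\varepsilon)R^*$ in time $f(m,r,\varepsilon)\cdot n$, where
\[
\log f(m,r,\varepsilon)\le(r+2)^{O(1)}\,2^{O(m^3/\varepsilon)}.
\]
In particular, $RO2|G=tree|R_{\max}$ has a linear-time $(1+\varepsilon)$-approximation algorithm for each fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
Sum the term of job $J_j$ in $\Psi$ over the $q$ values of $\eta$. The values $\eta\le d_j$ contribute a geometric sum of at most $2d_j$, and so do the values $\eta>d_j$. Since $\sum_jd_j\le m\Lambda$, the chosen value satisfies
\begin{equation}\label{eq:Psi}
K\eta\le\Psi(\eta)\le4m\Lambda/q.
\end{equation}
As $\Lambda/\eta\le q2^q$, this gives $K\le4m2^q$. So $k$, $|Z|$, the number of groups and the number of possible release dates are all bounded by a polynomial in $m$, $r$ and $2^q$. The same is then true of the logarithm of the number of choices in Step~3. Each choice takes $O(mkn+m^2n)$ time, and the bound on the running time follows.

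Take an optimal schedule. By \eqref{eq:Lambda}, Lemma~\ref{lem:plan} gives a plan for each of its timetables. Choose the shifts independently and uniformly at random. The shifted timetables have length at most $R^*+2\eta$. We estimate the conflict of two positive operations of a job $J_j$.

Let $J_j$ be long. Each of its operations has moved from its position in the optimal schedule by an amount in $[-\eta,2\eta]$. The conflict was zero, so it is now at most $3\eta$.

Let $J_j$ be short. The conflict is at most $d_j/2$. With one of the two shifts fixed, it is positive only when the other lies in a certain interval of length at most $d_j$. This has probability at most $d_j/\eta+1/q$. So the expected conflict is at most $d_j^2/(2\eta)+d_j/(2q)$.

Each job has fewer than $m^2/2$ pairs of operations. By \eqref{eq:Psi}, some choice of shifts has total conflict
\[
\Phi\le\frac{m^2}2\Bigl(3\Psi(\eta)+\frac{m\Lambda}{2q}\Bigr)\le\frac{25m^3\Lambda}{4q}.
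\]
Also $2\eta\le2\Lambda/q\le m^3\Lambda/(4q)$. By Lemma~\ref{lem:repair} and \eqref{eq:Lambda}, the corresponding schedule has makespan at most
\[
R^*+2\eta+\Phi\le R^*+\frac{13m^3\Lambda}{2q}\le(1+\varepsilon)R^*.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

For two machines on a tree, condition \eqref{eq:star} describes exactly those profiles which, up to scale, force normality, and under it the optimum is found in linear time. The remaining instances form a strongly NP-hard problem. They admit a linear-time approximation scheme, but no FPTAS unless $P=NP$.

Our hardness proof needs many leaves, and the constant in our approximation scheme is very large. This suggests two questions.

\smallskip
\textbf{Problem 1.} Does $RO2|G=chain|R_{\max}$ have a pseudopolynomial algorithm or an FPTAS?

\smallskip
\textbf{Problem 2.} Is there an approximation scheme for $RO2|G=tree|R_{\max}$ with running time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$?

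\end{document}
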